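# Rescaling Can Produce Nearly Half of All Sign Patterns in Maximum Margin Preference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear preference model, the sign of a weight says whether more of a feature is better or worse. When the weights are learned by maximising the margin, these signs can depend on the units in which the features are measured. Wilson and Montazery characterised the weight vectors obtainable by changing the units, the rescale-optimal vectors, by a condition on signs. In this paper we determine how far that condition restricts the signs in the worst case, for consistent inputs over $n\ge2$ features. The largest number of patterns in $\{-1,0,1\}^n$ that one input set can yield is exactly $3^{n-2}$. For patterns without zeros the maximum is $2^{n-2}$ if some feature keeps its sign, but in general it is $(\frac12-o(1))2^n$. Moreover, for each fixed $\epsilon>0$ and all large $n$, a set of $O(n)$ inputs suffices to yield $(\frac12-\epsilon)2^n$ such patterns. Opposite patterns never both occur, so one input set can give, for nearly every assignment of directions to the features, either that assignment or its opposite.

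## 1 Introduction

A common way of learning from pairwise comparisons is to choose the linear utility function that satisfies them with maximum margin [Joachims, 2002]. The outcome depends on the scale of each feature. Wilson and Montazery [2016] therefore proposed accepting a preference only when it is learned under every rescaling, and called the weight vectors that can be learned *rescale-optimal*. The approach is developed further in [Montazery and Wilson, 2021].

Signs are central to this theory. A vector is rescale-optimal exactly when it has the same signs as some linear function that it minimises over the feasible set, and the resulting inference method has a disjunction over the sign of each weight. One would like to strengthen the characterisation so as to confine the signs to a short list, or at least to identify one feature whose direction does not depend on the units. We show that neither is possible in general, and we find how many sign patterns can occur.

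Related questions have been considered in other settings. Sign reversals of regression coefficients are studied in, e.g., [Leamer, 1975; Knaeble and Dutter, 2015]. The geometry of weighted least squares solutions, as the weights vary, is described in [Ben-Tal and Teboulle, 1990; Hanke and Neumann, 1993]. This corresponds to an affine feasible set. There, each pattern without zeros comes from a bounded cell of a hyperplane arrangement, so there are $O(2^n/\sqrt n)$ of them [Zaslavsky, 1975]. Gärtner *et al.* [2012] show that the regularisation path of a support vector machine can visit exponentially many sets of support vectors.

The closest result to ours that we know is that of Mairal and Yu [2012], who prove that a Lasso path with $p$ variables has, in the worst case, exactly $(3^p+1)/2$ sign patterns. Their upper bound excludes opposite patterns, and in their example the last variable is never negative. In our setting any two patterns must agree in *two* places. Consequently, an example in which some feature keeps its sign yields at most a quarter of the patterns without zeros. Our main result is a construction that raises this fraction to nearly a half, which is asymptotically best possible.

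Section 2 gives the definitions and a small example. Section 3 proves the upper bounds and settles the count when zeros are allowed. Section 4 constructs certain chains of subspaces, which are used in Section 5 to prove the main result.

## 2 Sign Patterns of Rescale-Optimal Vectors

In this section we recall rescale-optimality, and give a way of making a prescribed collection of vectors rescale-optimal.

### 2.1 Some Terminology

We write $u(j)$ for the $j$th entry of $u\in\mathbb R^n$, $|u|$ for its Euclidean norm, and $u\odot v$ for the pointwise product. The *sign pattern* $\mathrm{sg}(u)\in\{-1,0,1\}^n$ lists the signs of the entries of $u$. A pattern is *full* if it has no zero entry.

A finite set $\Lambda\subseteq\mathbb R^n$ of *inputs* contains $\alpha-\beta$ whenever the user has stated that $\alpha$ is preferred to $\beta$. Let
$$G(\Lambda)=\{w\in\mathbb R^n:\lambda\cdot w\ge1\text{ for all }\lambda\in\Lambda\}.$$
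We call $\Lambda$ *consistent* if $G(\Lambda)$ is non-empty.

An element $u$ of $G\subseteq\mathbb R^n$ is *rescale-optimal in $G$* if it minimises $|\tau\odot w|$ over $w\in G$ for some strictly positive vector $\tau$. The rescale-optimal elements of $G(\Lambda)$ are the maximum margin weight vectors under the various rescalings, expressed in the original units [Wilson and Montazery, 2016, Proposition 1]. The inferred preference $\alpha\gg_\Lambda\beta$ means that $u\cdot\alpha>u\cdot\beta$ for all such $u$.

**Definition 1.** *$P(G)$ is the set of sign patterns of the rescale-optimal elements of $G$, and $F(G)$ is the set of full patterns in $P(G)$. We abbreviate $F(G(\Lambda))$ to $F(\Lambda)$.*

Our upper bounds hold for every convex $G$, so they allow additional linear constraints on the weights. Our constructions use no such constraints.

### 2.2 Certified Families

The following is a restatement of Theorem 3 of [Wilson and Montazery, 2016]. We include the short proof.

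**Lemma 1.** *An element $u$ of convex $G$ is rescale-optimal if and only if there exists $\mu$ with $\mathrm{sg}(\mu)=\mathrm{sg}(u)$ and $\mu\cdot w\ge\mu\cdot u$ for all $w\in G$.*

**Proof:** The vectors with the same signs as $u$ are those of the form $\mu=\tau\odot\tau\odot u$ with $\tau$ strictly positive. We have
$$|\tau\odot w|^2-|\tau\odot u|^2=|\tau\odot(w-u)|^2+2\mu\cdot(w-u).$$
This proves sufficiency. For necessity, replace $w$ by $u+\delta(w-u)$, divide by $\delta$, and let $\delta$ decrease to zero. □

**Example 1:** Let $\Lambda$ consist of the four cyclic shifts of $\lambda=\frac1{50}(-1,18,1,7)$, and let $u=(-1,1,10,3)$. Then $\lambda\cdot u=1$, and the other three inputs have dot products $1$, $1$ and $3.5$ with $u$. So $u$ is rescale-optimal, by Lemma 1 with $\mu=\lambda$, and by symmetry so are its cyclic shifts. The vector $(2,2,2,2)$ has dot product $1$ with every input, and it is also rescale-optimal, with $\mu$ the sum of the inputs. Thus five of the sixteen full patterns occur, and each feature can be made desirable or undesirable by a change of units.

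**Definition 2 (certified family).** *A finite non-empty family $(u_i,\mu_i)_{i\in I}$ of pairs of non-zero vectors is* certified *if $\mathrm{sg}(u_i)=\mathrm{sg}(\mu_i)$ for all $i$, and*
$$\mu_i\cdot(u_j-u_i)>0\qquad\text{for all }i\ne j.\tag{1}$$

**Lemma 2.** *For a certified family, $\Lambda=\{\mu_i/(\mu_i\cdot u_i):i\in I\}$ is consistent, and every $u_i$ is rescale-optimal in $G(\Lambda)$.*

**Proof:** Agreement of signs gives $\mu_i\cdot u_i>0$. By (1), every $u_j$ is in $G(\Lambda)$. Also, $\mu_i\cdot w\ge\mu_i\cdot u_i$ on $G(\Lambda)$, so Lemma 1 applies. □

## 3 Upper Bounds on the Number of Patterns

All our upper bounds come from one restriction on pairs of vectors. It is a consequence of the dominance conditions in Propositions 2 and 3 of [Wilson and Montazery, 2016].

**Lemma 3.** *Distinct rescale-optimal elements $u,v$ of convex $G$ have the same non-zero sign in at least two coordinates.*

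**Proof:** Take $\mu$ for $u$ as in Lemma 1, so that $\sum_j\mu(j)(v(j)-u(j))\ge0$. If no term is positive then all terms vanish, and $v(j)=u(j)$ whenever $u(j)\neq0$. Since $v\ne u$, this gives $|\tau\odot v|>|\tau\odot u|$ for every strictly positive $\tau$, contradicting the rescale-optimality of $v$.

Hence, for some $j$, the entries $u(j)$ and $v(j)$ have the same non-zero sign and $|v(j)|>|u(j)|$. Exchanging $u$ and $v$ gives a second such coordinate, with the inequality reversed. □

We use two known results, for $n\ge2$, about sets of sequences in which any two members agree in at least two places.

- Over three symbols, such a set has at most $3^{n-2}$ members [Ahlswede and Khachatrian, 1998; Frankl and Tokushige, 1999].
- Over two symbols, it has at most $2^{n-1}-\binom{n-1}{\lfloor (n-1)/2\rfloor}$ members. This is the theorem of Kleitman [1966] for Hamming diameter $n-2$.

**Theorem 1.** *Let $n\ge2$ and let $G\subseteq\mathbb R^n$ be convex. Then:*

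*(i) $|P(G)|\le3^{n-2}$;*

*(ii) $|F(G)|\le2^{n-1}-\binom{n-1}{\lfloor (n-1)/2\rfloor}$;*

*(iii) if some coordinate has the same sign throughout $F(G)$, then $|F(G)|\le2^{n-2}$.*

*For every $n\ge 2$, bounds (i) and (iii) are attained by $G(\Lambda)$ for some consistent $\Lambda$.*

**Proof:** Parts (i) and (ii) follow from Lemma 3 and the results just quoted. For (iii), delete the constant coordinate. By Lemma 3, no two of the remaining patterns are opposite, so there are at most $2^{n-1}/2$ of them.

For the last statement, list $\{-1,0,1\}^{n-2}$ as $\sigma_1,\sigma_2,\ldots$, and put
$$u_i=(i,\,1/i,\,\epsilon\sigma_i),\qquad \mu_i=(1/i,\,i,\,\epsilon\sigma_i).$$
Since $i/j+j/i>2$ for $i\ne j$, this family is certified for small $\epsilon>0$. Lemma 2 gives all the patterns $(1,1,\sigma_i)$, and by (i) there are no others. Exactly $2^{n-2}$ of them are full. □

Example 1 attains (ii) for $n=4$. In the rest of the paper we show that (ii) is asymptotically tight.

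## 4 Chains of Subspaces

We shall build a certified family on two blocks of features. Each member will have a *level* and one of two *orientations*. The first block will ensure (1) when $j$ has a lower level than $i$, or the same level and orientation. The second block will deal with all the other pairs, and will admit about half of its patterns. The first block must therefore admit almost all of its patterns, and this section provides the linear algebra needed for that.

For $s\in\{-1,1\}^r$, let $O_s$ be the open orthant $\{x:\mathrm{sg}(x)=s\}$. A *chain* in $\mathbb R^r$ is a sequence of subspaces $L_0\subset\cdots\subset L_r$ with $\dim L_k=k$. An invertible matrix $B$ *represents* the chain if its first $k$ columns span $L_k$, for each $k$.

**Definition 3 (witness, good pattern).** *A* witness *for $s$, of* level *$k\in\{1,\ldots,r\}$, is a pair $(x,\xi)$ with*
$$x\in L_k\cap O_s,\qquad \xi\in L_{k-1}^\perp\cap O_s.$$
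*For $f,v\in\mathbb R^r$, the pattern $s$ is* $v$-good *if it has a witness with $\xi\cdot v>0$. It is* $(f,v)$-good *if it has a witness with both $x\cdot f>0$ and $\xi\cdot v>0$.*

A witness of level $k$ can be written as $x=Bc$ and $\xi=B^{-T}d$, where $c(i)=0$ for $i>k$ and $d(i)=0$ for $i<k$. Then
$$c(k)d(k)=x\cdot\xi>0.\tag{2}$$
Keeping $c$ and $d$ fixed shows that good patterns remain good under small changes of $B$, $f$ and $v$.

Call $B$ *generic* if, for each $k$, all $k\times k$ submatrices of its first $k$ columns are non-singular. Any $k$ entries of an element of $L_k$ can then be prescribed, and they determine that element.

Our aim is a chain in which almost every pattern is $v$-good for a single $v$. The proof uses three lemmas.

**Lemma 4.** *In a chain represented by a generic matrix, every full pattern has a witness.*

**Proof:** Let $k$ be least such that $L_k$ meets $O_s$, and suppose that $L_{k-1}^\perp$ does not meet $O_s$. By the theorem of the alternative of Stiemke [1915], $L_{k-1}$ then contains a non-zero $x$ in the closure of $O_s$. By genericity, $x$ has at most $k-2$ zero entries, and some $y\in L_{k-1}$ equals $s$ in those positions. Thus $x+\epsilon y\in L_{k-1}\cap O_s$ for small $\epsilon>0$, contradicting the choice of $k$. □

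The next lemma joins two chains while preserving a property of each.

**Lemma 5.** *Consider two chains in $\mathbb R^r$, and vectors $f,v\in\mathbb R^r$. There is a chain in $\mathbb R^{2r}$ in which $(s,s')$ is $((\mathbf 0,f),(v,\mathbf 0))$-good whenever*

- *$s$ has a witness $(x,\xi)$ in the first chain with $\xi\cdot v>0$, and*
- *$s'$ has a witness $(x',\xi')$ in the second chain with $x'\cdot f>0$.*

**Proof:** Let $B$ and $B'$ represent the two chains. Let $(N_k)$ be a chain in $\mathbb R^{2r}$ represented by a generic matrix, for instance the Vandermonde matrix with entries $i^{k-1}$. For $\epsilon>0$ put
$$D=\mathrm{diag}(\epsilon,\epsilon^2,\ldots,\epsilon^r),\qquad T=\mathrm{diag}(BD,\,B'D).$$
We show that the chain $(TN_k)$ works for small $\epsilon$. Note that $(TN_k)^\perp=T^{-T}N_k^\perp$. There are finitely many pairs $(s,s')$, so it suffices to treat one of them.

Let the two witnesses have levels $p$ and $q$, and coefficient vectors $(c,d)$ and $(c',d')$. Call positions $p$ and $r+q$ the *pivots*. Call the $p+q-2$ positions $1,\ldots,p-1$ and $r+1,\ldots,r+q-1$ *low*, and all remaining positions *high*. Let $o$ be the pair of signs of $(c(p),c'(q))$. By (2), it is also the pair of signs of $(d(p),d'(q))$.

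We first find $k\in\{p+q-1,p+q\}$, together with $y\in N_k$ vanishing on the low positions and $\eta\in N_{k-1}^\perp$ vanishing on the high positions, both having signs $o$ at the pivots. Take a non-zero $y_0\in N_{p+q-1}$ that vanishes on the low positions. By genericity, its pivot entries are non-zero.

- Suppose that $y_0$ has pivot signs $\pm o$. Let $k=p+q-1$ and $y=\pm y_0$. Give $\eta$ the pivot entries $o$ and zero high entries. The condition $\eta\in N_{k-1}^\perp$ is then a non-singular square system for the low entries, which we solve.
- Otherwise let $k=p+q$. We can prescribe the low and pivot entries of $y\in N_k$ as required. By counting dimensions, there is a non-zero $\eta_0\in N_{k-1}^\perp$ supported on the low and pivot positions. By genericity, both of its pivot entries are non-zero. Since $\eta_0\cdot y_0=0$, the pivot signs of $\eta_0$ agree with those of $y_0$ in exactly one place. The same is true of $o$, so we can take $\eta=\pm\eta_0$.

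The following numbers are therefore positive:
$$a=\frac{y(p)}{c(p)},\qquad a'=\frac{y(r+q)}{c'(q)},\qquad b=\frac{\eta(p)}{d(p)},\qquad b'=\frac{\eta(r+q)}{d'(q)}.$$

The projection of $N_k$ to the low positions is onto. So is the projection of $N_{k-1}^\perp$ to the high positions, because no non-zero element of $N_{k-1}$ vanishes on the other $p+q$ positions. Using fixed right inverses of these projections, we obtain $y_\epsilon=y+O(\epsilon)$ in $N_k$ and $\eta_\epsilon=\eta+O(\epsilon)$ in $N_{k-1}^\perp$ such that, for $1\le i\le r$,
$$y_\epsilon(i)=a\epsilon^{p-i}c(i)\ \ (i<p),\qquad y_\epsilon(r+i)=a'\epsilon^{q-i}c'(i)\ \ (i<q),$$
$$\eta_\epsilon(i)=b\epsilon^{i-p}d(i)\ \ (i>p),\qquad \eta_\epsilon(r+i)=b'\epsilon^{i-q}d'(i)\ \ (i>q).$$
It follows that
$$Ty_\epsilon=\big(\epsilon^p(ax+O(\epsilon)),\ \epsilon^q(a'x'+O(\epsilon))\big),$$
$$T^{-T}\eta_\epsilon=\big(\epsilon^{-p}(b\xi+O(\epsilon)),\ \epsilon^{-q}(b'\xi'+O(\epsilon))\big).$$
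For small $\epsilon$ these two vectors form a witness for $(s,s')$ that satisfies both required inequalities. □

**Lemma 6.** *If a fraction $g$ of the full patterns are $(f,v)$-good in a chain in $\mathbb R^r$, then there are a chain in $\mathbb R^{r+1}$ and a vector $v'$ for which at least a fraction $(1+g)/2$ are $v'$-good.*

**Proof:** Consider the chain $(L'_k)$ represented by
$$\begin{pmatrix}B&\mathbf 0\\-f^TB&1\end{pmatrix}.$$
For $k\le r$ we have $L'_k=\{(x,-f\cdot x):x\in L_k\}$. As $B$ and $f$ vary, the first $r$ columns range over an open set of matrices. We may thus assume that the matrix is generic, without losing any $(f,v)$-good pattern.

By Lemma 4, every pattern $(s,1)$ has a witness, and the second vector of this witness has a positive last entry. Hence all these patterns are $v'$-good for $v'=(v,H)$, when $H$ is large enough. Fix such an $H$.

Now let $s$ be $(f,v)$-good, with witness $(x,\xi)$ of level $k$. Then
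$$(x,-f\cdot x)\in L'_k,\qquad (\xi-\delta f,-\delta)\in(L'_{k-1})^\perp.$$
For small $\delta>0$ both vectors have pattern $(s,-1)$, and the second has a positive dot product with $v'$. So $(s,-1)$ is $v'$-good as well. □

**Proposition 1.** *Let $t\ge0$ be an integer and let $r=2^{t+1}-1$. There are a chain in $\mathbb R^r$ and a vector $v$ such that at least a fraction $1-2/(t+4)$ of the full patterns are $v$-good.*

**Proof:** For $t=0$ take $v=1$, so that the positive pattern is good.

Suppose that a fraction $g$ of the patterns are $v$-good in the chain $(L_k)$. If $(x,\xi)$ is a witness of level $k$ in this chain, then $(\xi,x)$ is a witness of level $r+1-k$ in the reversed chain $(L_{r-k}^\perp)$. Apply Lemma 5 to these two chains, with $f=v$. This gives a chain in $\mathbb R^{2r}$ in which at least a fraction $g^2$ of the patterns are $((\mathbf 0,v),(v,\mathbf 0))$-good. Lemma 6 then gives a chain in $\mathbb R^{2r+1}$ with a good fraction of at least $(1+g^2)/2$. Finally, if $g\ge1-2/(t+4)$ then
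$$1-\frac{1+g^2}2\le\frac{2(t+3)}{(t+4)^2}\le\frac2{t+5}.\qquad□$$

The map $g\mapsto(1+g^2)/2$ is the familiar recursion for the extinction probability of a critical binary branching process.

## 5 Obtaining Nearly Half of All Full Patterns

Here we construct a large certified family, and then show how to keep the number of inputs linear in the number of features.

### 5.1 Constructing the Two Blocks

The first lemma turns good patterns into vectors for the first block.

**Lemma 7.** *Fix a chain in $\mathbb R^r$ and a vector $v$. For each $i$ in a finite set $I$, let $s_i$ be a pattern having a witness $(\bar x_i,\bar\xi_i)$ of level $k_i\ge2$ with $\bar\xi_i\cdot v>0$. The $s_i$ need not be distinct. Then there are orientations $o_i\in\{-1,1\}$ and vectors $x_i,\xi_i\in O_{s_i}$ such that $\xi_i\cdot(x_j-x_i)>0$ whenever $i\ne j$ and*
$$k_j<k_i,\quad\text{or}\quad k_j=k_i\text{ and }o_j=o_i.\tag{3}$$

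**Proof:** Represent the chain by an orthonormal basis $b_1,\ldots,b_r$. By (2), we can multiply the witness vectors by positive scalars so that
$$\bar x_i\cdot b_{k_i}=\bar\xi_i\cdot b_{k_i}=o_i\in\{-1,1\}.$$
Write $\bar x_i=p_i+o_ib_{k_i}$ with $p_i\in L_{k_i-1}$. Since $k_i\ge2$ and the orthants are open, we can move the $p_i$ slightly within these subspaces to make them distinct. Put
$$\tilde x_i=\bar x_i+\gamma v+\delta|p_i|^2o_ib_{k_i},\qquad \xi_i=\bar\xi_i-2\delta p_i.$$

Choose $\gamma>0$ so that $\bar x_i+\gamma v\in O_{s_i}$ for all $i$. If $k_j<k_i$ then $\bar\xi_i\cdot\bar x_j=0$, so at $\delta=0$ we have $\xi_i\cdot\tilde x_j=\gamma\,\bar\xi_i\cdot v>0$. Choose $\delta>0$ so small that these products remain positive and $\tilde x_i,\xi_i\in O_{s_i}$.

If $i\ne j$ have the same level and orientation, then
$$\xi_i\cdot(\tilde x_j-\tilde x_i)=\delta(|p_j|^2-|p_i|^2)-2\delta\,p_i\cdot(p_j-p_i)=\delta|p_j-p_i|^2>0.$$
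Now put $x_i=\theta^{k_i}\tilde x_i$ with $\theta>0$. This preserves the last inequality. For small $\theta$ it also gives $\xi_i\cdot x_j>\xi_i\cdot x_i$ whenever $k_j<k_i$. □

The second block uses the patterns in which a majority of the signs are positive.

**Lemma 8.** *For each $i\in I$, let $k_i$ be an integer, let $o_i\in\{-1,1\}$, and let $S_i\subseteq\{1,\ldots,h\}$ satisfy $|S_i|\ge h/2+1$. There are integer-valued functions $\phi_i$ on $\{1,\ldots,h\}$ such that $\phi_j(a)>\phi_i(a)$ for some $a\in S_i\cap S_j$ whenever*
$$k_j>k_i,\quad\text{or}\quad k_j=k_i\text{ and }o_j\ne o_i.\tag{4}$$

**Proof:** Let $c_i(a)=|S_i\cap\{1,\ldots,a\}|$, and define
$$\phi_i(a)=(2h+4)k_i+\begin{cases}2c_i(a)&\text{if }o_i=1,\\2(a-c_i(a))+3&\text{if }o_i=-1.\end{cases}$$
The second term lies between $0$ and $2h+3$. So if $k_j>k_i$, any element of the non-empty set $S_i\cap S_j$ will do.

Suppose that $k_i=k_j$, $o_i=1$ and $o_j=-1$. Let $W(a)=c_i(a)+c_j(a)-a$, so that $\phi_i(a)-\phi_j(a)=2W(a)-3$. We have $W(0)=0$ and $W(h)\ge2$. Each step $W(a)-W(a-1)$ is $-1$, $0$ or $1$, and it is $1$ exactly when $a\in S_i\cap S_j$. Thus $W$ first reaches $1$, and first reaches $2$, at elements of $S_i\cap S_j$. At these two elements $\phi_i-\phi_j$ equals $-1$ and $1$ respectively, which proves the claim for both orders of the pair. □

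**Proposition 2.** *For all sufficiently large $d$ there is a certified family in $\mathbb R^d$ with at least $(1-2/\log_2d)\,2^{d-1}$ members, whose sign patterns are full and distinct.*

**Proof:** Let $t$ be the largest integer with $r=2^{t+1}-1\le d/2$, and let $h=d-r$. Then $t+4>1+\log_2d$ and $r>d/4-1$. Take the chain and the vector $v$ from Proposition 1.

Let $I$ consist of all pairs $i=(s_i,S_i)$ in which $s_i$ is $v$-good through a witness of level at least $2$, and $S_i\subseteq\{1,\ldots,h\}$ has at least $h/2+1$ elements. At most two patterns have a witness of level $1$, since $L_1$ is a line. The allowed sets form a fraction $\frac12-O(d^{-1/2})$ of all subsets. Hence, for large $d$,
$$|I|\ge\Big(1-\frac2{1+\log_2d}-O(d^{-1/2})\Big)2^{d-1}\ge\Big(1-\frac2{\log_2d}\Big)2^{d-1}.$$

Apply Lemma 7, and then apply Lemma 8 with the same levels and orientations. For $\rho>0$ and $R>1$, define $y_i,\zeta_i\in\mathbb R^h$ to be zero outside $S_i$, with
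$$y_i(a)=R^{\phi_i(a)},\qquad\zeta_i(a)=\rho R^{-\phi_i(a)}\qquad(a\in S_i).$$
Then $\zeta_i\cdot y_i\le\rho h$. It follows that $\zeta_i\cdot(y_j-y_i)\ge-\rho h$ for all pairs, and that $\zeta_i\cdot(y_j-y_i)\ge\rho(R-h)$ for the pairs satisfying (4).

Put $u_i=(x_i,y_i)$ and $\mu_i=(\xi_i,\zeta_i)$. Choose $\rho$ so that $\rho h<\xi_i\cdot(x_j-x_i)$ for all $i\neq j$ satisfying (3). Then (1) holds for these pairs, whatever the value of $R$. Next choose $R$ so large that (1) holds for all pairs satisfying (4). Every ordered pair $i\ne j$ satisfies (3) or (4).

Finally, replace each zero entry of each $u_i$ and $\mu_i$ by a negative number close enough to zero to preserve the strict inequalities (1). Both vectors now have pattern $s_i$ on the first block. On the second block both are positive on $S_i$ and negative elsewhere. □

### 5.2 Using Linearly Many Inputs

Lemma 2 uses one input for each pattern. The next lemma doubles the number of patterns with each new feature, while the number of inputs grows only additively. The idea of multiplying the number of solutions with each added variable goes back to [Klee and Minty, 1972], and is also used in [Gärtner *et al.*, 2012; Mairal and Yu, 2012].

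**Lemma 9.** *Let $2\le d\le n$, and let $(u_i,\mu_i)_{i\in I}$ be a certified family in $\mathbb R^d$ with full patterns. There is a consistent $\Lambda\subseteq\mathbb R^n$ with $|\Lambda|\le(2(n-d)+1)|I|$ such that $(\mathrm{sg}(u_i),\sigma)\in F(\Lambda)$ for all $i\in I$ and all $\sigma\in\{-1,1\}^{n-d}$.*

**Proof:** Normalise so that $\mu_i\cdot u_i=1$, and hence $\mu_{i'}\cdot u_i>1$ for $i'\ne i$. Choose $t_i\ne\mathbf 0$ with $\mu_i\cdot t_i=0$. The vectors $u_i$ and $t_i$ are independent, so there is $a_i$ with $a_i\cdot u_i=0$ and $a_i\cdot t_i=1$.

Write $w=(x,z)$ with $x\in\mathbb R^d$ and $z\in\mathbb R^{n-d}$. Define linear functions by
$$q_{i,0}(w)=a_i\cdot x,\qquad q_{i,j}(w)=8z(j)-5q_{i,j-1}(w).$$
For $i\in I$, $1\le j\le n-d$ and $e\in\{-1,1\}$, let $\Lambda$ contain the vectors $\lambda_i$ and $\lambda_{i,j,e}$ given by
$$\lambda_i\cdot w=\mu_i\cdot x,\qquad \lambda_{i,j,e}\cdot w=\mu_i\cdot x+\delta\big[\gamma\,\mu_i\cdot x+e\,(z(j)-q_{i,j-1}(w))\big],$$
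where $\gamma,\delta>0$ are chosen below.

Given $i$ and $\sigma$, put $\rho_j=8\sum_{k=j+1}^{n-d}\sigma(k)3^{j-k}$. Then $|\rho_j|<4$ and $3\rho_{j-1}=8\sigma(j)+\rho_j$, so $\sigma(j)\rho_{j-1}>4/3$. Define $w_{i,\sigma}=(x,z)$ by
$$x=u_i+\gamma\rho_0t_i,\qquad z(j)=\gamma(\rho_{j-1}-\sigma(j)).$$
Then $\mathrm{sg}(z)=\sigma$, and induction on $j$ gives $q_{i,j}(w_{i,\sigma})=\gamma\rho_j$. Therefore
$$\lambda_i\cdot w_{i,\sigma}=1,\qquad\lambda_{i,j,e}\cdot w_{i,\sigma}=1+\delta\gamma(1-e\sigma(j))\ge1.$$

Choose $\gamma$ so small that, for all $i$ and $\sigma$, we have $\mathrm{sg}(x)=\mathrm{sg}(u_i)$ and $\mu_{i'}\cdot x>1$ for every $i'\ne i$. Then choose $\delta$ so small that each $w_{i,\sigma}$ also satisfies all the constraints with first index $i'\ne i$. Thus $w_{i,\sigma}\in G(\Lambda)$.

For $\epsilon>0$ let $\mu=\lambda_i+\sum_j\epsilon^j\lambda_{i,j,\sigma(j)}$. This is a positive combination of inputs whose constraints are tight at $w_{i,\sigma}$, so $w_{i,\sigma}$ minimises $\mu\cdot w$ over $G(\Lambda)$. The first $d$ entries of $\mu$ are $\mu_i+O(\epsilon)$. Its entry for $z(j)$ is $\delta\sigma(j)\epsilon^j+O(\epsilon^{j+1})$, because the inputs with a smaller second index do not involve $z(j)$. So $\mathrm{sg}(\mu)=\mathrm{sg}(w_{i,\sigma})$ for small $\epsilon$, and Lemma 1 applies. □

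For instance, starting from the single pair $u=\mu=(1,1)$, the lemma gives $2^{n-2}$ full patterns with at most $2n-3$ inputs. Starting from Proposition 2 gives our main result.

**Theorem 2.** *There is a constant $d_0$ such that, whenever $n\ge d\ge d_0$, some consistent $\Lambda\subseteq\mathbb R^n$ satisfies*
$$|\Lambda|\le2^dn\qquad\text{and}\qquad|F(\Lambda)|\ge\Big(1-\frac2{\log_2d}\Big)2^{n-1}.$$

**Proof:** Apply Lemma 9 to the family from Proposition 2. This gives at least $2^{n-d}|I|$ full patterns. By Lemma 2 and Theorem 1(ii), $|I|\le2^{d-1}$, so $|\Lambda|\le2^dn$. □

**Corollary 1.**

*(i) The maximum of $|F(\Lambda)|$ over consistent $\Lambda\subseteq\mathbb R^n$ is $(\frac12-o(1))2^n$.*

*(ii) For each $\epsilon>0$ there is $C$ such that, for all large $n$, some consistent $\Lambda$ with at most $Cn$ inputs has $|F(\Lambda)|\ge(\frac12-\epsilon)2^n$.*

*(iii) For fixed $c<\frac12$, consistent sets with at most $cn$ inputs have $|F(\Lambda)|=o(2^n)$. Thus the linear order in (ii) is best possible when $\epsilon<\frac12$.*

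**Proof:** For (i), take $d=n$ in Theorem 2 and use Theorem 1(ii). For (ii), take $d$ to be a large constant.

For (iii), note that $G(\Lambda)$ is invariant under translation by any vector orthogonal to $\Lambda$. The vector $\mu$ in Lemma 1 must therefore lie in the span of $\Lambda$. A subspace of dimension $m$ meets at most $2\sum_{i<m}\binom{n-1}{i}$ open orthants [Cover, 1965], and this is $o(2^n)$ for $m\le cn$. □

When $\epsilon<\frac14$, Theorem 1(iii) shows that every weight takes both signs for the input sets in Corollary 1(ii). For these inputs, $\gg_\Lambda$ cannot compare any two alternatives that differ in just one feature.

## 6 Discussion

We have determined how many sign patterns rescaling can produce from one consistent input set: exactly when zeros are allowed, and asymptotically for full patterns. In both cases the pairwise restriction in Lemma 3 already gives the answer, so no refinement of the characterisation of rescale-optimality can lower the worst-case count, except in lower-order terms. In particular, a method that examines each attainable full pattern separately can face nearly $2^{n-1}$ cases with linearly many inputs. This is a bound on that kind of method only. Our examples also use entries of very different magnitudes, and we make no claim about typical data.

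Some questions remain. The largest attainable fraction of full patterns lies between $\frac12-O(1/\log n)$ and $\frac12-\Omega(1/\sqrt n)$, and we have not determined this lower-order term. The bound in Theorem 1(ii) is attained for $n=2,3,4$, but we do not know whether it is attained for all $n$. It would also be interesting to know whether $3^{n-2}$ patterns can be obtained with polynomially many inputs.
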